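\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}

\title{\bf How fast fractional distances can concentrate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tyukin, Grechuk, Mirkes and Gorban proved that, for a wide class of product distributions, fractional $\ell^p$ distances concentrate exponentially in the dimension $n$, at a rate independent of $p$. We determine how much such rates can be improved when the data distribution is completely arbitrary. Suppose that the distance between two independent points has relative deviation above $\delta$ with probability $O(e^{-\beta n\delta^2})$, for all small $\delta$ and all $p\in(0,1]$. We prove that the supremum of the possible $\beta$ is exactly $6/\pi^2$. It is approached by conditioned samples from a truncated Cauchy law. We also find the smallest possible relative variance of the $p$-th power of the distance, with the sharp constant and uniformly in $p$. It changes regime at $p\asymp(\log n)^{-1/2}$. For fixed $p$ and $\delta$, we determine the best exponential rate up to one logarithmic factor.
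\end{abstract}

\section{Introduction}

In high dimension, distances between data points tend to be nearly equal, which makes nearest-neighbour methods fragile. Aggarwal, Hinneburg and Keim \cite{AHK} proposed to counter this with the quasi-norms $\|\x\|_p=(\sum_i|x_i|^p)^{1/p}$, $p<1$. The proposal has been examined theoretically \cite{FWV,BM} and empirically \cite{MAG}. Tyukin, Grechuk, Mirkes and Gorban \cite{TGMG} showed that, for i.i.d.\ coordinates with light tails and little mass near zero, concentration is exponential and uniform in $p$. They also pointed out that an encoding of the data can weaken or strengthen it.

Their anti-concentration theorem shows that concentration can be destroyed. This leaves the opposite direction:

\medskip
{\it How fast can fractional distances concentrate, if every data distribution is allowed?}
\medskip

For lengths the question is empty, since all quasi-norms of a vector of random signs are constant. For distances between independent points it has an exact answer.

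\subsection{Motivation and earlier bounds}

Let $\x,\y$ be independent with the same law $\mu$ on $\R^n$, and let $S=S(\x,\y)=\|\x-\y\|_p^p$. If $0<ES^2<\infty$, put
\[
\phi_n(p,\mu)=\frac{p^2}{2n}\,\frac{(ES)^2}{\Var S}.
\]
For product laws this is the coefficient $\phi$ of \cite[Section 3.4]{TGMG}: the exponential rate of a small relative deviation $\delta$ is asymptotic to $\phi\delta^2$. It is computed there that $\phi=(2+4p)/(5+p)$ for distances in a cube. As $p\to0$, the coefficient tends to $2/5$ for the cube and to $4/\pi^2$ for Gaussian data.

Call $\beta>0$ {\it attainable} if there are $A,\delta_0>0$ such that, for infinitely many $n$, some law on $\R^n$ and some numbers $R_{n,p}>0$ satisfy
\begin{equation}\label{eq:att}
\PP\left(\left|\frac{\|\x-\y\|_p}{R_{n,p}}-1\right|>\delta\right)\le Ae^{-\beta n\delta^2}
\quad\text{for all } p\in(0,1],\ \delta\in(0,\delta_0].
\end{equation}

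For $p=2$, limits on concentration valid for all distributions follow from the inequalities of Welch \cite{Welch} and Sidel'nikov \cite{Sid} and from Alon's rank bound \cite{Alon}. These use the fact that a Gram matrix has rank at most $n$. For $p\le1$ the kernel $|s-t|^p$ has infinite rank already on the line. The closest results for such kernels concern equilateral sets. These have $O_p(n\log n)$ points for $1\le p<2$, by theorems of Alon and Pudl\'ak \cite{AP} and of Konyagin; see \cite{GXZ} for the history and extensions. We know of no earlier result implying that the attainable $\beta$ are bounded.

\subsection{Contribution and structure of the paper}

Define
\[
\beta_*=\frac6{\pi^2},\qquad
J_p=\int_\R\frac{(1+|t|^p-|1-t|^p)^2}{|t|^{1+p}}\,dt,\qquad
\gamma(p)=\frac{4p}{J_p},
\]
and $G(p,T)=\beta_*+\gamma(p)\log T$. We have $\gamma(1)=1/2$, and we will see that $p^2/4\le\gamma(p)\le2p^2$. Our results are as follows.
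\begin{itemize}
\item[(i)] Every $\beta<6/\pi^2$ is attainable, and no $\beta>6/\pi^2$ is. Thus the Gaussian value $4/\pi^2$ can be improved by a factor approaching $3/2$, and by no more.
\item[(ii)] As $n\to\infty$, uniformly in $p\in(0,1]$,
\[
\sup_\mu\phi_n(p,\mu)=(1+o(1))\Big(\frac6{\pi^2}+\gamma(p)\log n\Big).
\]
\item[(iii)] For fixed $p$ and small $\delta$, the best exponential rate lies between constant multiples of $\delta^2(1+p^2L)$ and $\delta^2(1+p^2L)L$, where $L=\log\frac1{p\delta}$.
\end{itemize}

Section \ref{sec:general} proves the inequalities behind all three lower bounds on fluctuations. Section \ref{sec:fast} contains the constructions and the main theorems, which are listed in Table \ref{tab:guide}. Section \ref{sec:disc} discusses their meaning and limits, and Section \ref{sec:concl} concludes.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Question & Result & Example\\
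\hline
Tails, all $p$ at once & Theorem \ref{thm:uniform} & conditioned Cauchy sample\\
Variance, given $p$ & Theorem \ref{thm:variance} & stratified Cauchy--Pareto mixture\\
Tails, given $p$ and $\delta$ & Theorem \ref{thm:fixed} & conditioned Cauchy or Pareto sample\\
\hline
\end{tabular}
\caption{The main results and the corresponding examples.}\label{tab:guide}
\end{table}

\section{Setting and general estimates}\label{sec:general}

Throughout, $p\in(0,1]$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

\subsection{The centred distance kernel}

Let $\xi,\xi'$ be independent with law $\nu$ on $\R$, where $E|\xi|^p<\infty$. Put
\[
m=E|\xi-\xi'|^p,\qquad h(s)=E|s-\xi|^p,\qquad k(s,t)=|s|^p+|t|^p-|s-t|^p,
\]
\[
K(s,t)=h(s)+h(t)-m-|s-t|^p,\qquad \sigma^2=EK(\xi,\xi')^2 .
\]
The quantity $\sigma^2$ is the distance variance of Sz\'ekely, Rizzo and Bakirov \cite{SRB}. For $p=1$ it is known that $\sigma\le m$ \cite{ERV}. We will need estimates in the reverse direction.

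Let $\varphi$ be the characteristic function of $\nu$, and let $b_p=\Gamma(1+p)\sin(\pi p/2)/\pi$. The identity $|s|^p=b_p\int_\R(1-\cos\omega s)|\omega|^{-1-p}d\omega$ gives
\begin{equation}\label{eq:fourier}
K(s,t)=b_p\int_\R\big(e^{\ii\omega s}-\varphi(\omega)\big)\overline{\big(e^{\ii\omega t}-\varphi(\omega)\big)}\,\frac{d\omega}{|\omega|^{1+p}} .
\end{equation}
Hence $K$ is positive semidefinite. So is $k$, which corresponds to $\varphi=1$.

If $E|\xi|^{2p}<\infty$, then $K$ is the orthogonal projection of $-|\xi-\xi'|^p$ onto the complement of the sums $u(\xi)+v(\xi')$. Therefore
\begin{equation}\label{eq:proj}
\sigma^2\le E\big(u(\xi)+u(\xi')-|\xi-\xi'|^p\big)^2\quad\text{for all }u\in L^2(\nu).
\end{equation}
Applying this to $\nu_U$, the law $\nu$ conditioned on a bounded set $U$, we get
\begin{equation}\label{eq:restrict}
\nu(U)^2\sigma(\nu_U)^2\le\iint_{U\times U}K^2\,d\nu\,d\nu .
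\end{equation}

Subadditivity and monotonicity of $t^p$ give
\begin{equation}\label{eq:k}
0\le k(s,t)\le2\min(|s|,|t|)^p,\qquad k(s,t)\ge\min(|s|,|t|)^p\ \text{ if } st>0 .
\end{equation}
Thus $2/p\le J_p\le16/p$, which proves the stated bounds on $\gamma$. If $0$ is a median of $\nu$, then $|\xi-\xi'|\ge|\xi|$ with conditional probability at least $1/2$ given $\xi$. Since also $|h(s)-|s|^p|\le E|\xi|^p$, in this case
\begin{equation}\label{eq:median}
E|\xi|^p\le2m,\qquad E|\xi|^{2p}\le2E|\xi-\xi'|^{2p},\qquad |K-k|\le5m .
\end{equation}

For a law on $\R^n$, let $m_i,h_i,K_i,\sigma_i$ refer to its $i$-th marginal, and put $\KK(\x,\y)=\sum_iK_i(x_i,y_i)$. Then
\begin{equation}\label{eq:decomp}
S-ES=\sum_i(h_i(x_i)-m_i)+\sum_i(h_i(y_i)-m_i)-\KK .
\end{equation}
When $ES^2<\infty$, the three terms are orthogonal in $L^2$, whatever the dependence between coordinates.

\subsection{Estimates for one coordinate}

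The first estimate produces the constant $6/\pi^2$. Its test functions come from the theory of Steklov eigenvalues \cite{HPS}, \cite[Lemma 2.1]{JS}, which corresponds to the scale-invariant logarithmic kernel. For $p>0$ we must also locate the scale at which the law lives.

\begin{proposition}\label{prop:core}
For every $\eps\in(0,1)$ there is $C_\eps$ such that, whenever $|\xi-\xi'|^p\le D$ almost surely,
\[
m\le\Big((1+\eps)\frac{\sqrt{12}}{\pi p}+C_\eps\Big)\sigma+\eps D .
\]
\end{proposition}
\begin{proof}
Convolution with a narrow smooth bump changes $m$, $\sigma$ and the diameter of the support arbitrarily little. So we may assume that the distribution function $F$ of $\nu$ is smooth. Let $\eta\le\eps/4$ be small, and choose $r>0$ with $\PP(|\xi-\xi'|\le r)=\eta$.

The functions $e_j=e^{2\pi\ii jF}$, $j\in\mathbb Z$, are orthonormal in $L^2(\nu)$. Fix $j\ge1$. The function $f=e_j-1$ is smooth and compactly supported, and $f'=2\pi\ii je_jF'$. With $\hat f(\omega)=\int f(s)e^{-\ii\omega s}ds$, formula \eqref{eq:fourier} gives
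\[
\lambda_j:=E\big[K(\xi,\xi')e_j(\xi)\overline{e_j(\xi')}\big]
=\frac{b_p}{4\pi^2j^2}\int|\hat f|^2|\omega|^{1-p}d\omega
\ge\frac{b_pr^p}{4\pi^2j^2}\int|\hat f|^2\,\frac{\sin r\omega}{r}\,d\omega ,
\]
because $|\sin z|\le|z|^{1-p}$. Let $f_r(s)$ be the average of $f$ over $[s-r,s+r]$. By Plancherel's theorem, the last integral equals
\[
\frac{2\pi}{\ii}\int f'\overline{f_r}\,ds=4\pi^2j\int e_j\overline{f_r}\,d\nu .
\]
Now $\int e_j\bar f\,d\nu=1$ and $|f(s)-f_r(s)|\le2\pi j\,\nu([s-r,s+r])$, so $\int|f-f_r|\,d\nu\le2\pi j\eta$. Hence $\lambda_{-j}=\lambda_j\ge b_pr^p(1/j-2\pi\eta)$. Bessel's inequality in $L^2(\nu\times\nu)$ yields
\[
\sigma^2\ge2b_p^2r^{2p}\sum_{j\ge1}(1/j-2\pi\eta)_+^2 .
\]
The sum tends to $\pi^2/6$ as $\eta\to0$. Fix $\eta=\eta(\eps)$ so small that
\begin{equation}\label{eq:r}
r^p\le(1+\eps)\frac{\sqrt3}{\pi b_p}\,\sigma .
\end{equation}

Some interval $I$ of length $2r$ has $\nu(I)\ge\eta$. Define $v$ by $v^p=(2r)^p+5\sigma/\eta$, and let $I_+$ be the set of points lying at least $v$ to the right of $I$. For $s,s'\in I$ and $t,t'\in I_+$, one of $|s-t|$, $|s'-t'|$ is at least $|t-t'|$, and both are at least $v$. Therefore
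\begin{align*}
&K(s,s')+K(t,t')-K(s,t)-K(s',t')\\
&\qquad=|s-t|^p+|s'-t'|^p-|s-s'|^p-|t-t'|^p\ge5\sigma/\eta .
\end{align*}
Suppose that $\nu(I_+)\ge\eta$, and average over the conditional laws on $I$ and $I_+$. By Cauchy--Schwarz, each of the four terms on the left has average at most $\sigma/\eta$ in absolute value. This is a contradiction, since $\sigma>0$ by \eqref{eq:r}.

The same argument applies to the left of $I$. So an interval of length $2r+2v\le3v$ has mass at least $1-2\eta$, and
\[
m\le(3v)^p+4\eta D\le6^pr^p+15\sigma/\eta+\eps D .
\]
It remains to use \eqref{eq:r} and $6^p/b_p\le2/p+C$.
\end{proof}

The second estimate deals with mass spread over many scales.

\begin{proposition}\label{prop:tail}
Let $a>0$, $T\ge1$ and $B>8$. Every finite measure $\lambda$ on $\{a\le|s|^p\le aT\}$ satisfies
\[
\Big(2\int|s|^pd\lambda\Big)^2\le\frac{2\gamma(p)\log(B^2T)}{p^2(1-8/B)^2}\iint k^2\,d\lambda\,d\lambda .
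\]
\end{proposition}
\begin{proof}
Let $\rho$ be the measure $|t|^{-1-p}dt$ restricted to $\{a/B\le|t|^p\le aBT\}$. By scaling, $\int_\R k(s,t)^2|t|^{-1-p}dt=J_p|s|^p$. By \eqref{eq:k}, the regions $|t|^p<|s|^p/B$ and $|t|^p>B|s|^p$ together contribute at most $16|s|^p/(pB)\le8J_p|s|^p/B$. Thus
\[
\iint k^2d\lambda\,d\rho\ge\Big(1-\frac8B\Big)J_p\int|s|^pd\lambda,\qquad
\iint k^2d\rho\,d\rho\le\frac{2J_p}{p}\log(B^2T).
\]
The kernel $k^2$ is positive semidefinite by the Schur product theorem. The Cauchy--Schwarz inequality for this kernel finishes the proof.
\end{proof}

The two estimates combine without loss in either constant. Put
\[
\tau(T)=E\big[|\xi|^p\,;\ |\xi|^p>Tm\big].
\]

\begin{proposition}\label{prop:one}
For every $\eps\in(0,1)$ there is $C_\eps$ such that, if $\nu$ has median $0$ and $T\ge1$, then
\[
p\big((1-\eps)m-2\tau(T)\big)\le\sigma\sqrt{2(1+\eps)G(p,T)+C_\eps p^2}.
\]
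\end{proposition}
\begin{proof}
Assume $m>0$ and let $B$ be large. Put $U=\{|s|^p\le Bm\}$ and $W=\{Bm<|s|^p\le Tm\}$. Write $\|\cdot\|_U$ and $\|\cdot\|_W$ for the $L^2(\nu\times\nu)$ norms over $U\times U$ and $W\times W$.

By \eqref{eq:median}, $\nu(U^c)\le2/B$. Using $|s-t|^p\le|s|^p+|t|^p$ outside $U\times U$, we get
\[
m\le\nu(U)^2m(\nu_U)+2\int_W|s|^pd\nu+2\tau(T)+8m/B .
\]
Apply Proposition \ref{prop:core} to $\nu_U$, with $D=2Bm$ and accuracy $B^{-2}$. Together with \eqref{eq:restrict} it gives
\[
\nu(U)^2m(\nu_U)\le\alpha_1\|K\|_U+\frac{2m}B,\qquad
\alpha_1=(1+B^{-2})\frac{\sqrt{12}}{\pi p}+C_B .
\]
Pairs of equal sign carry at least half the mass of $W\times W$, so $\|k\|_W\ge Bm\,\nu(W)/\sqrt2$ by \eqref{eq:k}. By \eqref{eq:median}, $\|K-k\|_W\le5m\,\nu(W)\le(8/B)\|k\|_W$. Proposition \ref{prop:tail} now gives
\[
2\int_W|s|^pd\nu\le\alpha_2\|K\|_W,\qquad
\alpha_2^2=\frac{2\gamma(p)\log(B^2T)}{p^2(1-8/B)^4}.
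\]
Since $\|K\|_U^2+\|K\|_W^2\le\sigma^2$, we obtain $(1-10/B)m-2\tau(T)\le\sigma\sqrt{\alpha_1^2+\alpha_2^2}$. Take $B$ large in terms of $\eps$, and use $\gamma(p)\le2p^2$.
\end{proof}

\subsection{Estimates for dependent coordinates}

\begin{corollary}\label{cor:sum}
For every $\eps>0$ there is $C_\eps$ such that every law on $\R^n$ with $0<ES^2\le2(ES)^2<\infty$ satisfies
\[
p\,ES\le\sqrt{2(1+\eps)G(p,n)+C_\eps p^2}\ \sum_i\sigma_i .
\]
\end{corollary}
\begin{proof}
Translate so that every coordinate has median $0$. By \eqref{eq:median},
\[
\sum_iE|x_i|^{2p}\le2ES^2\le4(ES)^2 .
\]
Let $\eps$ be small and $T=n/\eps^2$. If $m_i\ge\eps ES/n$, then $\tau_i(T)\le E|x_i|^{2p}/(Tm_i)\le\eps E|x_i|^{2p}/ES$. For the other indices use $\tau_i(T)\le2m_i$. Hence $\sum_i\tau_i(T)\le6\eps ES$.

Sum Proposition \ref{prop:one} over $i$. The left side is at least $p(1-13\eps)ES$, and $G(p,T)\le G(p,n)+C_\eps p^2$. Renaming $\eps$ gives the claim.
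\end{proof}

To reach tail probabilities we need higher moments. We adapt the tensor-power proof of the Welch--Sidel'nikov inequality so that the number of kernels takes the place of the rank.

\begin{proposition}\label{prop:moments}
Let $H_1,\dots,H_n$ be real positive semidefinite kernels on a finite set. Let $\x,\y$ be independent and uniform on this set, and put $s_i^2=EH_i(\x,\y)^2$. For every integer $q\ge1$,
\[
E\Big(\sum_iH_i(\x,\y)\Big)^{2q}\ge\frac{(2q-1)!!}{(n+2q)^q}\Big(\sum_is_i\Big)^{2q}.
\]
\end{proposition}
\begin{proof}
Discard zero kernels. Write $H_i(\x,\y)=\langle\psi_i(\x),\psi_i(\y)\rangle$ in a Euclidean space, and let $\psi=\bigoplus_i\psi_i$. The matrix $\Sigma_i=E\psi_i(\x)\psi_i(\x)^\top$ has Hilbert--Schmidt norm $s_i$. Let $g,g'$ be independent centred Gaussian vectors with covariance $Q=\bigoplus_i\Sigma_i/s_i$, independent of $\x$. Cauchy--Schwarz for the tensors $E\psi(\x)^{\otimes2q}$ and $Eg^{\otimes2q}$ gives
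\[
\big(E\langle\psi(\x),g\rangle^{2q}\big)^2\le E\langle\psi(\x),\psi(\y)\rangle^{2q}\cdot E\langle g,g'\rangle^{2q}.
\]
By Jensen's inequality,
\[
E\langle\psi(\x),g\rangle^{2q}=(2q-1)!!\,E\langle Q\psi(\x),\psi(\x)\rangle^q\ge(2q-1)!!\Big(\sum_is_i\Big)^q .
\]
Also $E\langle g,g'\rangle^{2q}=(2q-1)!!\,E\langle Qg,g\rangle^q$. Each block of $Q$ has Hilbert--Schmidt norm $1$. So $\langle Qg,g\rangle$ is a sum of at most $n$ independent convex combinations of $\chi_1^2$ variables. By Jensen's inequality again, $E\langle Qg,g\rangle^q\le E(\chi_n^2)^q\le(n+2q)^q$.
\end{proof}

\section{The fastest possible concentration}\label{sec:fast}

\subsection{The Cauchy distribution}

The Cauchy law attains the constant of Proposition \ref{prop:core} as $p\to0$. We show that it does at least as well at every other $p$.

\begin{proposition}\label{prop:cauchy}
For every $\eps>0$ there is $V\ge2$ such that the standard Cauchy law conditioned on $[-V,V]$, denoted $\nu_V$, satisfies
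\begin{equation}\label{eq:cauchy}
\sigma^2\le(1+\eps)\frac{p^2m^2}{2\beta_*}\quad\text{for all }p\in(0,1].
\end{equation}
Moreover, with constants depending only on $V$, we have $c\le m\le C$ and $Ee^{|K(\xi,\xi')|/(2p)}\le C$, and the total variation of $h$ on $[-V,V]$ is at most $Cp$.
\end{proposition}
\begin{proof}
First take the untruncated law and $p<1$, so that $\varphi(\omega)=e^{-|\omega|}$. Then $m=2^{1+p}b_p\Gamma(1-p)/p=2^p/\cos(\pi p/2)$. By \eqref{eq:fourier},
\[
\sigma^2=b_p^2\iint\big|\varphi(\omega-\omega')-\varphi(\omega)\varphi(-\omega')\big|^2\,\frac{d\omega\,d\omega'}{|\omega\omega'|^{1+p}} .
\]
The integrand vanishes when $\omega\omega'<0$. Expanding $\sinh^2$ in its power series gives
\[
\sigma^2=16b_p^2\int_0^\infty\!\!\int_0^\omega\frac{e^{-2\omega}\sinh^2\omega'}{(\omega\omega')^{1+p}}\,d\omega'\,d\omega
=8\cdot4^pb_p^2\sum_{j\ge1}\frac{\Gamma(2j-2p)}{(2j)!\,(2j-p)} .
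\]
Thus
\[
\frac{\sigma^2}{p^2m^2}=2\sum_{j\ge1}\frac{\Gamma(2j-2p)}{\Gamma(1-p)^2\,(2j)!\,(2j-p)} .
\]
At $p=0$ the right side is $\pi^2/12=1/(2\beta_*)$. The function $\Psi=\Gamma'/\Gamma$ is increasing, and the duplication formula gives $\Psi(2z)\ge\Psi(z)+\log2$. So the logarithmic derivative of the $j$-th term is
\[
2\Psi(1-p)-2\Psi(2j-2p)+\frac1{2j-p}\le1-2\log2<0 .
\]
The untruncated law therefore satisfies \eqref{eq:cauchy} with $\eps=0$ for all $p<1$.

Now consider $\nu_V$, and put $I=\int_1^Vt^{p-2}dt$. We have $\PP(|\xi|>t)\le1/t$. Hence \eqref{eq:proj} with $u(s)=|s|^p$, together with \eqref{eq:k}, gives $\sigma^2\le4+8I$. By \eqref{eq:median}, $m\ge I/(2\pi)$. Since $I\to\infty$ as $p\to1$ and $V\to\infty$, there is $p_1<1$ such that \eqref{eq:cauchy} holds for $p\in[p_1,1]$ and all large $V$.

For $p\le p_1$, conditioning multiplies $\sigma$ by at most $1+o(1)$ as $V\to\infty$, by \eqref{eq:restrict}. It decreases the untruncated mean $m\ge1$ by at most
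\[
E\big[1+|\xi-\xi'|^{p_1}\,;\ \max(|\xi|,|\xi'|)>V\big]=o(1).
\]
Both estimates are uniform in $p\le p_1$, and \eqref{eq:cauchy} follows.

Finally, under $\nu_V$ we have $\PP(|\xi-\xi'|\ge1)\le m\le2V$. Since $|z^p-1|\le p(|\log z|+z)$ and the density is bounded, $|K(s,t)|\le p(|\log|s-t||+C)$ on $[-V,V]^2$. This gives the exponential moment. The derivative of the density is a finite signed measure, and $h'$ is its convolution with $|\cdot|^p-1$. Hence $\int_{-V}^V|h'|\le Cp$.
\end{proof}

\subsection{The optimal constant uniform in $p$}

Given a compactly supported $\nu$, let $\nu^{[n]}$ be the product law $\nu^n$ conditioned on the following event: the empirical distribution function of $x_1,\dots,x_n$ is uniformly within $n^{-1/2}$ of the distribution function of $\nu$. The Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{Massart} bounds the probability of a uniform error above $t$ by $2e^{-2nt^2}$. So our event has probability greater than $1/2$.

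Let $v$ be the total variation of $h$ on an interval containing the support. On our event, integration by parts gives $|\sum_i(h(x_i)-m)|\le v\sqrt n$. Also $|(1\pm\delta)^p-1|\ge p\log(1+\delta)$ for $\delta\in(0,1)$. The pointwise identity \eqref{eq:decomp} for $\nu^n$ therefore shows that, for independent $\x,\y\sim\nu^{[n]}$,
\begin{equation}\label{eq:cond}
\PP\left(\left|\frac{\|\x-\y\|_p}{(nm)^{1/p}}-1\right|>\delta\right)
\le4\,\PP\left(\Big|\sum_{i=1}^nK(\xi_i,\xi_i')\Big|\ge nmp\log(1+\delta)-2v\sqrt n\right),
\end{equation}
where all $\xi_i,\xi_i'$ are independent with law $\nu$.

\begin{theorem}\label{thm:uniform}
Every $\beta\in(0,6/\pi^2)$ is attainable: for a suitable $V$, the laws $\nu_V^{[n]}$ satisfy \eqref{eq:att} for all $n$. No $\beta>6/\pi^2$ is attainable.
\end{theorem}
\begin{proof}
{\it Construction.} Let $\beta<\beta_1<\beta_2<\beta_*$. By Proposition \ref{prop:cauchy}, we can choose $V$ so that the centred variable $Y=K(\xi,\xi')/(pm)$ has variance at most $1/(2\beta_2)$ for every $p$. It also has an exponential moment bounded uniformly in $p$. In this part constants may depend on $V,\beta,\beta_1,\beta_2$. For $|\lambda|\le c$ we have
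\[
\log Ee^{\lambda Y}\le\frac{\lambda^2}{4\beta_2}+C|\lambda|^3 .
\]
Since $v\le Cpm$, the event on the right of \eqref{eq:cond} implies $|\sum_iY_i|\ge nt$, where $t=(\log(1+\delta)-C/\sqrt n)_+$. If $\delta_0$ is small, Chernoff's bound with $\lambda=\pm2\beta_2t$ bounds \eqref{eq:cond} by $8e^{-\beta_1nt^2}$. After decreasing $\delta_0$, we also have $\beta_1nt^2\ge\beta n\delta^2-C$. This proves \eqref{eq:att}.

{\it Lower bound.} Suppose that \eqref{eq:att} holds along a sequence $n\to\infty$. Take $p=1/\log n$, rescale so that $R_{n,p}^p=n$, and put
\[
d=\frac{\|\x-\y\|_p}{R_{n,p}}-1,\qquad Z=\frac{S-n}{p\sqrt n}=\sqrt n\,\frac{(1+d)^p-1}{p}.
\]
Fix an integer $q\ge2$ and let $A_j=A\,j!/\beta^j$. If $|d|\le n^{-1/5}$, then $|Z|\le(1+o(1))\sqrt n\,|d|$. Integrating \eqref{eq:att}, we get
\[
E\big[Z^{2j}\,;\ |d|\le n^{-1/5}\big]\le(1+o(1))A_j,\qquad j\in\{1,q\}.
\]

We first pass to a finite set, to remove the large deviations. Draw $M=\lfloor e^{\sqrt n}\rfloor$ independent points. With probability at least $1-M^2Ae^{-\beta n^{3/5}}=1-o(1)$, all pairs have $|d|\le n^{-1/5}$. By Markov's inequality, with probability at least $1/3$, the averages over pairs of both truncated powers are at most $(3+o(1))A_j$. The diagonal contributes $(\sqrt n/p)^{2j}/M=o(1)$. So for large $n$ there is a finite set $X$ whose uniform law satisfies
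\[
E_XZ^{2j}\le4A_j,\qquad j\in\{1,q\}.
\]

Next we control the first two terms of \eqref{eq:decomp}. Let $u(\x)$ be the average of $Z(\x,\y)$ over $\y\in X$, let $b=\sqrt{8A_1}$, and let $X'=\{\x\in X:|u(\x)|\le b\}$. Since $E_Xu^2\le4A_1$, we have $|X'|\ge|X|/2$. Hence $E_{X'}Z^{2j}\le16A_j$. Let $K_i$ and $\KK$ be the kernels of the uniform law on $X$. Then
\[
\KK(\x,\y)=p\sqrt n\,\big(u(\x)+u(\y)-E_XZ-Z(\x,\y)\big),
\]
and therefore
\begin{equation}\label{eq:up}
(E_{X'}\KK^{2q})^{1/2q}\le p\sqrt n\,\big(3b+(16A_q)^{1/2q}\big).
\end{equation}

On the other hand, $E_{X'}Z^2\le16A_1$ implies $E_{X'}S\sim n$ and $E_{X'}S^2\sim n^2$. Also $p\to0$ and $G(p,n)\to\beta_*$. Apply \eqref{eq:proj} and Corollary \ref{cor:sum} to the uniform law on $X'$. They give
\[
\sum_i(E_{X'}K_i^2)^{1/2}\ge(1-o(1))\frac{pn}{\sqrt{2\beta_*}} .
\]
Apply Proposition \ref{prop:moments} to the kernels $K_i$ on $X'$, compare with \eqref{eq:up}, and let $n\to\infty$:
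\[
\frac{((2q-1)!!)^{1/2q}}{\sqrt{2\beta_*}}\le3b+\frac{(16A\,q!)^{1/2q}}{\sqrt\beta}.
\]
Here $b$ does not depend on $q$. Divide by $\sqrt{q/e}$ and let $q\to\infty$. Stirling's formula gives $\beta\le\beta_*$.
\end{proof}

\subsection{The smallest variance for a given $p$}

\begin{theorem}\label{thm:variance}
For every $\eps>0$ there is $C_\eps$ such that, for all $n\ge1$, all $p\in(0,1]$ and all laws $\mu$ on $\R^n$ with $0<ES^2<\infty$,
\begin{equation}\label{eq:phi}
\phi_n(p,\mu)\le(1+\eps)G(p,n)+C_\eps p^2 .
\end{equation}
Moreover, $\sup_\mu\phi_n(p,\mu)/G(p,n)\to1$ as $n\to\infty$, uniformly in $p\in(0,1]$.
\end{theorem}
\begin{proof}
By \eqref{eq:fourier}, we can write $K_i(s,t)=\langle\psi_i(s),\psi_i(t)\rangle$ in a real Hilbert space, with $E\|\psi_i(x_i)\|^2=m_i$. Then $EK_iK_j=\|E\,\psi_i(x_i)\otimes\psi_j(x_j)\|^2\ge0$. By \eqref{eq:decomp},
\[
\Var S\ge E\KK^2\ge\sum_i\sigma_i^2\ge\frac1n\Big(\sum_i\sigma_i\Big)^2 .
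\]
If $ES^2\le2(ES)^2$, Corollary \ref{cor:sum} gives \eqref{eq:phi}. Otherwise $\phi_n\le p^2/2$. As $p^2\le4G(p,n)/\log n$, it remains to construct asymptotically extremal laws.

{\it The marginal.} Fix $\eps\in(0,1)$. Take $V$ from Proposition \ref{prop:cauchy}, and let $m_0,h_0,\sigma_0$ refer to $\nu_V$. Below, constants may depend on $\eps$, and every $o(1)$ is uniform in $p$. Put $N=0$ if $p\le1/\log n$, and $N=\lfloor n^{1-\eps}\rfloor$ otherwise. Define
\[
\alpha=\frac{2N}n,\qquad \ell=\sum_{j\le N}\frac1j,\qquad w=\frac{m_0\gamma(p)}{4\beta_*},\qquad a_j=\Big(\frac{wn}j\Big)^{1/p}.
\]
Let $\nu$ be $(1-\alpha)\nu_V$ plus an atom of mass $1/n$ at each of $\pm a_1,\dots,\pm a_N$. We have $\alpha=o(p^2)$, and $a_j\ge V+1$ for large $n$. In both cases,
\[
\tilde G:=\beta_*+\gamma(p)\ell\ge(1-\eps-o(1))\,G(p,n).
\]
Discarding pairs of atoms, we get
\begin{equation}\label{eq:m}
m\ge(1-\alpha)^2m_0+\frac{4(1-\alpha)}n\sum_{j\le N}(a_j^p-V)
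=(1-o(1))\frac{m_0\tilde G}{\beta_*},
\end{equation}
because $m_0+4w\ell=m_0\tilde G/\beta_*$.

Apply \eqref{eq:proj} with $u=h_0-m_0/2$ on $[-V,V]$ and $u(t)=|t|^p$ at the atoms. The integrand is bounded by $C$ on mixed pairs. Hence
\[
\sigma^2\le\sigma_0^2+C\alpha+2w^2\sum_{j,l\le N}\frac{\kappa(l/j)}{j^2},
\qquad\kappa(z)=k(1,z^{-1/p})^2+k(1,-z^{-1/p})^2 .
\]
A substitution gives $\int_0^\infty\kappa=pJ_p\ge2$. The function $k(1,\cdot)$ takes values in $[0,2]$ and is monotone on each of $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. So $\kappa$ has total variation at most $C$, and $\sum_l\kappa(l/j)\le jpJ_p+C$. The last term in the bound for $\sigma^2$ is thus at most
\[
(1+o(1))\,2w^2pJ_p\,\ell=(1+o(1))\frac{p^2m_0^2\gamma(p)\ell}{2\beta_*^2}.
\]
Together with \eqref{eq:cauchy}, this yields
\begin{equation}\label{eq:s}
\sigma^2\le(1+\eps+o(1))\frac{p^2m_0^2\tilde G}{2\beta_*^2}.
\end{equation}

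{\it The vector.} We use Latin hypercube sampling, which is known to suppress additive effects \cite{Stein}. Write $\nu=\frac1n\sum_{j=1}^n\nu_{(j)}$. Here $2N$ of the $\nu_{(j)}$ are the unit atoms. The others are the conditional laws of $\nu_V$ on $n-2N$ consecutive intervals of equal mass. Draw independent $\xi_j\sim\nu_{(j)}$, and let $\x$ list them in uniformly random order. Every marginal is $\nu$, so $ES=nm$.

The functions $|s\pm a_j|^p$ are $p$-Lipschitz on $[-V,V]$, so $h$ has total variation at most $Cp$ there. The variance of $\sum_ih(x_i)$ is at most the sum of the squared oscillations of $h$ over the intervals. It is therefore at most $Cp^2$.

The variable $\KK$ has the law of $\sum_jK(\xi_j,\xi'_{\Pi(j)})$, where $(\xi_j')$ is an independent copy of $(\xi_j)$ and $\Pi$ is a uniform permutation. The matrix $c_{jl}=EK(\xi_j,\xi_l')$ has zero row and column sums. As in \cite{Hoeffding},
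\[
E\KK^2=n\sigma^2+\frac{\sum_{j\ne j',\,l\ne l'}c_{jl}c_{j'l'}}{n(n-1)}
=n\sigma^2+\frac{\sum_{j,l}c_{jl}^2}{n(n-1)}\le\frac{n^2\sigma^2}{n-1}.
\]
Thus $\Var S\le n^2\sigma^2/(n-1)+Cp^2$. By \eqref{eq:m} and \eqref{eq:s}, $\phi_n\ge\tilde G/(1+\eps+o(1))$. Since $\eps$ was arbitrary, the proof is complete.
\end{proof}

\subsection{The exponential rate for given $p$ and $\delta$}

Theorem \ref{thm:uniform} assumes a bound for all small $\delta$. The next theorem concerns a single $p$ and a single $\delta$.

\begin{theorem}\label{thm:fixed}
There are absolute constants $c,C,\delta_1>0$ with the following property. Let $p\in(0,1]$, $\delta\in(0,\delta_1]$ and $L=\log\frac1{p\delta}$. For every $n$, every law on $\R^n$ and every $R>0$,
\[
\PP\left(\left|\frac{\|\x-\y\|_p}R-1\right|>\delta\right)\ge\exp\big[-CL\big(1+n\delta^2(1+p^2L)\big)\big].
\]
For all $n\ge n_0(p,\delta)$, some law and some $R$ make this probability at most $\exp[-cn\delta^2(1+p^2L)]$.
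\end{theorem}
\begin{proof}
{\it Lower bound.} Take $R=1$ and put $\theta=2p\delta$. We claim that if $M$ points satisfy $|S-1|\le\theta$ for all distinct pairs, then
\begin{equation}\label{eq:M}
\log M\le CL\big(1+n\delta^2(1+p^2L)\big).
\end{equation}
This suffices. Indeed, let $M$ be the least integer violating \eqref{eq:M}. If the probability in the theorem were below $M^{-2}$, then $M$ independent points would contradict the claim with positive probability.

To prove the claim, assume $M\ge1/\theta$ and use the uniform law on the points. Delete constant coordinates, and translate the others to have median $0$. Every row average of $S$ is within $2\theta$ of $1$. So $|\KK|\le7\theta$ off the diagonal, and $|\KK|\le2$ on it. Put $T=\theta^{-2}$.

{\it Case 1: $\sum_i\tau_i(T)\le1/16$.} Proposition \ref{prop:one} with $\eps=1/2$ gives $\sum_i\sigma_i\ge cp/\sqrt{1+p^2L}$. Let $q=\lceil C_1n\delta^2(1+p^2L)\rceil$ with $C_1$ large. Since $p^2L\le1+\log(1/\delta)$, we have $q\le n$ if $\delta_1$ is small. Proposition \ref{prop:moments} and $(2q-1)!!\ge(q/e)^q$ give
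\[
(14\theta)^{2q}\le E\KK^{2q}\le(7\theta)^{2q}+4^q/M .
\]
Hence $M\le\theta^{-2q}$, which implies \eqref{eq:M}.

{\it Case 2: $\sum_i\tau_i(T)>1/16$.} Divide the points into cells according to the integer vector ${\bf z}$ with entries
\[
z_i=\operatorname{sgn}(x_i)\,\big\lfloor|x_i|^p/(Tm_i)\big\rfloor .
\]
Let $\x$ be uniform, and let $\x'$ be uniform in the cell of $\x$. The average of $K_i$ over the pairs in any cell is nonnegative. If $z_i\ne0$, then \eqref{eq:k} and \eqref{eq:median} give
\[
K_i(x_i,x_i')\ge(|z_i|T-5)m_i\ge|x_i|^p/4 .
\]
Consequently $1/64\le E\KK(\x,\x')\le7\theta+2\,\PP(\x=\x')$. The last probability is the number of cells divided by $M$. So there are at least $M/200$ cells.

Since $E\|{\bf z}\|_1\le2n/T$, at most $M/400$ points have $\|{\bf z}\|_1>800n/T$. Therefore
\[
\frac M{400}\le\#\{{\bf z}\in\mathbb Z^n:\|{\bf z}\|_1\le800n/T\}
\le T^{800n/T}\Big(\sum_{j\in\mathbb Z}T^{-|j|}\Big)^n\le e^{Cn\theta^2L}.
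\]
This also implies \eqref{eq:M}.

{\it Construction.} Theorem \ref{thm:uniform} supplies the rate $c\delta^2$, so it is enough to obtain the rate $cp^2\delta^2L$. Let $\ell=\lfloor\log_2\frac1{p\delta}\rfloor$. Let $\nu$ give mass $2^{-j-1}$ to $2^{j/p}$ for $1\le j\le\ell$, and the remaining mass to $0$. Then $m\ge\ell/2$ and $|K|\le2/(p\delta)$ on the support. By \eqref{eq:proj} and \eqref{eq:k},
\[
\sigma^2\le4E\min(\xi,\xi')^{2p}\le4\ell .
\]
For large $n$, the threshold in \eqref{eq:cond} exceeds $np\delta\ell/4$. Bernstein's inequality bounds \eqref{eq:cond} by
\[
8\exp\Big(-\frac{n(p\delta\ell/4)^2}{8\ell+\ell/3}\Big)\le e^{-cnp^2\delta^2L}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The role of dependence}

The first two terms of \eqref{eq:decomp} measure how remote a single point is from the rest of the data. All our examples use dependence to suppress these terms. In Theorem \ref{thm:uniform} it is enough to reject, on average, fewer than $28\%$ of the vectors drawn from a product law. The third term cannot be suppressed, because the contributions of different coordinates to it are never negatively correlated.

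For i.i.d.\ coordinates, $\phi_n(p,\nu^n)=\phi_1(p,\nu)$ is bounded by an absolute constant, by \eqref{eq:phi}. So at each fixed $p$, dependence improves the best coefficient by a factor of exact order $\log n$.

\subsection{What a small $p$ guarantees}

By \eqref{eq:phi}, $\limsup_{p\to0}\phi_n(p,\mu)\le6/\pi^2$ in every dimension. A small $p$ thus guarantees fluctuations of order at least $n^{-1/2}$, as measured by $\sqrt{\Var S}/(p\,ES)$, for all data. By Theorem \ref{thm:variance}, this guarantee holds within $(0,1]$ precisely when $p=O((\log n)^{-1/2})$. This is a worst-case sense in which the preference of \cite{AHK} for small $p$ is justified.

\subsection{Tightness of the bounds}

The constants in Theorems \ref{thm:uniform} and \ref{thm:variance} are sharp. Theorem \ref{thm:uniform} requires $\delta_0$ to be independent of $p$, which matches a rate $f^*(\delta)$ valid for all $p$ as in \cite[Theorem 3]{TGMG}. We do not treat a $\delta_0$ that depends on $p$.

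Theorem \ref{thm:fixed} leaves a gap of one factor $L$, which we have not closed. A similar factor separates Alon's Euclidean bound \cite{Alon} from random constructions. Taking $p=1/\log(1/\delta)$ in Theorem \ref{thm:fixed} shows that any exponential rate valid for all $p\in(0,1]$ is at most $C\delta^2\log(1/\delta)$ at each small $\delta$.

\section{Conclusion}\label{sec:concl}

The uniform concentration found in \cite{TGMG} for the cube is within a small constant of the fastest that any data can exhibit. Its coefficient $2/5$ can be raised to any value below $6/\pi^2\approx0.608$, and to none above. If the distribution may be adapted to $p$, the variance coefficient gains a further $\gamma(p)\log n$, asymptotically, and no more. The exact order of the best rate at a fixed deviation remains open.

\end{document}
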